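# Optimal breakdown points of monotone estimators of location for set-valued random elements

Claude

*Autonomous unpublished manuscript*

## Abstract

The Aumann mean of a sample of compact convex sets grows when the observations grow, and it is equivariant under the addition of a common set. For interval-valued data, the 1-norm median keeps both properties and withstands almost 50% of contamination. This paper determines how much robustness the two properties allow for other kinds of set-valued data.

Data and estimates are taken in a closed convex cone of compact convex subsets of $\mathbb R^d$ containing the singletons and a full-dimensional set. For every such class and every sample size $n$, the highest breakdown point of a monotone equivariant estimator is computed exactly. It equals $\lceil n/M\rceil/n$, with an explicit integer $M$, for certain classes of combinatorial products of simplices, and $1/n$ for all the other classes. The value $M=2$ occurs only for boxes, that is, for vectors of intervals.

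On the space of all compact convex sets with $d\ge2$, all the monotone equivariant estimators are described, and none of them resists a single outlier. On the same space, the least Hausdorff Lipschitz constant of an equivariant estimator resisting $k<n/2$ outliers is shown to exceed 1 by a quantity of exact order $k/n$.

*Keywords:* set-valued data, interval-valued data, Aumann mean, breakdown point, location measure, monotonicity

## 1. Introduction and motivation

When several related magnitudes are recorded imprecisely, each observation is a set of possible values. The location of a sample of such sets is usually summarized by the Aumann mean [1], which a single atypical observation can move arbitrarily far.

Sinova [2] looked for location measures for interval-valued data that keep the good properties of this mean and are also robust. Since intervals form a cone rather than a linear space, one has to ensure that the estimate stays in the cone. This was achieved in two ways: by M-estimators that are weighted means of the data, and by *ad hoc* medians. One of the latter is the $\delta_1$-median (or 1-norm median), whose endpoints are the medians of the observed endpoints. Its breakdown point is $\lfloor (n+1)/2\rfloor/n$, and it shares two properties with the Aumann mean:

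- *equivariance*: adding the same set to every observation adds that set to the estimate;
- *monotonicity*: replacing the observations by more precise ones, contained in them, yields an estimate contained in the former one.

These are set-valued forms of two of the requirements that Bickel and Lehmann [3] place on a measure of location. It is natural to ask for which data they are compatible with robustness. The difficulty appears as soon as the intervals are linked by a constraint.

**Example 1.1.** Three net flows satisfy the mass balance $x_1+x_2+x_3=0$, and each flow is reported as an interval. An observation is then a hexagon in the balance plane. Suppose that three laboratories report the values $(2,-1,-1)$, $(-1,2,-1)$ and $(-1,-1,2)$, with tolerance $\pm1/2$ in every flow. The $\delta_1$-median of each flow is $[-3/2,-1/2]$, and no point of the balance plane satisfies these three bounds. It will be shown that no other construction avoids the problem: every monotone equivariant estimator for these data is broken down by one outlier.

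The main result of this paper, Theorem 3.1, answers the question for every class of shapes in the sense of Definition 2.1. It identifies the classes that admit a robust monotone equivariant estimator, gives the exact optimal breakdown point for each sample size, and exhibits an estimator attaining it.

The closest earlier results seem to be the following.

- M-estimators in Hilbert spaces [2, 4] can be applied to support functions, but they come with no guarantee of monotonicity.
- González-De La Fuente *et al.* [5, Example 3.3] showed that, in the plane, the directionwise median of support functions need not be a support function. This excludes one estimator, whereas the bounds below concern all the monotone equivariant ones.
- Unions of weighted Minkowski sums were characterized by Gardner *et al.* [6], for origin-symmetric sets, through continuity and linear covariance. Crès *et al.* [7] characterized them, for sets of priors, through a Pareto-type condition. Molchanov and Mühlemann [8] study set-valued expectations assumed to be sub- or superadditive, and Ararat and Rudloff [9] characterize the Aumann integral with additivity among the axioms. Theorem 3.3 will assume only equivariance and monotonicity.

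In Section 2 the classes of shapes and their index will be introduced. The results will be stated in Section 3 and illustrated in Section 4. Section 5 contains some final comments, and the proofs are gathered in the Appendix.

## 2. Preliminary tools and supporting results

### 2.1. Arithmetic and metric for set-valued data

Let $\mathcal K_c(\mathbb R^d)$ be the space of nonempty compact convex subsets of $\mathbb R^d$, with the Minkowski sum and the product by scalars. The Euclidean unit ball and sphere are denoted by $\mathbb B$ and $\mathbb S$. The support function $s_K(u)=\max_{x\in K}\langle u,x\rangle$ is sublinear in $u$ and additive in $K$. One has $K\subset L$ if and only if $s_K\le s_L$, and the Hausdorff distance is $d_H(K,L)=\max_{u\in\mathbb S}|s_K(u)-s_L(u)|$. See [10] for these and other standard facts on convex sets.

**Definition 2.1.** A **shape class** is a closed subset $\mathcal C$ of $(\mathcal K_c(\mathbb R^d),d_H)$ that is stable under sums and products by nonnegative scalars, and contains all the singletons and at least one set with interior points.

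Boxes with given edge directions, balls, zonoids and the whole of $\mathcal K_c(\mathbb R^d)$ are shape classes. Degenerate members, such as points, are always included.

### 2.2. Estimators of location and their breakdown point

A sample is written $\mathbf K=(K_1,\dots,K_n)$, and $D(\mathbf K,\mathbf K')=\max_i d_H(K_i,K_i')$.

**Definition 2.2.** An **estimator** on a shape class $\mathcal C$ is a mapping $T:\mathcal C^n\to\mathcal C$. It is **equivariant** if
$$T(K_1+L,\dots,K_n+L)=T(\mathbf K)+L\qquad\text{for all }\mathbf K\in\mathcal C^n,\ L\in\mathcal C,$$
and it is **monotone** if $T(\mathbf K)\subset T(\mathbf K')$ whenever $K_i\subset K_i'$ for all $i$.

This equivariance is the one established for M-estimators in [2, Proposition 3.4]. Continuity, scale equivariance and symmetry in the observations are not assumed.

**Definition 2.3.** [11] The **finite sample breakdown point** of $T$ at $\mathbf K$ is
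$$\operatorname{fsbp}(T,\mathbf K)=\frac1n\min\Big\{k:\ \sup_{\mathbf K'}d_H\big(T(\mathbf K),T(\mathbf K')\big)=\infty\Big\},$$
where $\mathbf K'\in\mathcal C^n$ differs from $\mathbf K$ in at most $k$ positions. The estimator **resists $k$ outliers** if $\operatorname{fsbp}(T,\mathbf K)>k/n$ for every $\mathbf K$.

The sensitivity of $T$ to small changes in all the data is measured by its Lipschitz constant $\operatorname{Lip}(T)$ with respect to $D$ and $d_H$. Its link with monotonicity follows an idea of Crandall and Tartar [12].

**Proposition 2.1.** *Let $T$ be an equivariant estimator on a shape class $\mathcal C$.*

*i) If $T$ is monotone, then $\operatorname{Lip}(T)<\infty$, and $\operatorname{Lip}(T)=1$ when $\mathbb B\in\mathcal C$.*

*ii) If $\operatorname{Lip}(T)<\infty$, then $\operatorname{fsbp}(T,\mathbf K)$ does not depend on $\mathbf K$.*

*iii) If $\mathbb B\in\mathcal C$, $\operatorname{Lip}(T)\le1+\eta$ and $K_i\subset K_i'$ for all $i$, then*
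$$T(\mathbf K)\subset T(\mathbf K')+\tfrac\eta2 D(\mathbf K,\mathbf K')\,\mathbb B .$$

In particular, a monotone equivariant estimator has the same breakdown point, $\operatorname{fsbp}(T)$, at all samples.

### 2.3. Towers and the index of a shape class

**Definition 2.4.** A **tower** in $\mathbb R^d$ consists of

- a set $U$ of $d+r$ unit vectors spanning $\mathbb R^d$;
- a partition of $U$ into blocks $U_1,\dots,U_r$, each with at least two elements;
- for each $j$, a linear relation with positive coefficients
$$\sum_{u\in U_j}\alpha_u\,u=\sum_{v\in N_j}\beta_{jv}\,v, \tag{1}$$
where $N_j$ is a possibly empty subset of $U_1\cup\dots\cup U_{j-1}$ containing no whole block.

For $h\in\mathbb R^U$ put
$$P(h)=\{x:\langle u,x\rangle\le h_u\text{ for all }u\in U\},\qquad \omega_j(h)=\sum_{u\in U_j}\alpha_uh_u-\sum_{v\in N_j}\beta_{jv}h_v .$$
The associated **tower class** is $\{P(h):\omega_j(h)\ge0\text{ for all }j\}$.

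**Proposition 2.2.** *A tower class is a shape class. On the cone $\{\omega_1\ge0,\dots,\omega_r\ge0\}$, the support function of $P(h)$ depends linearly on $h$, and $s_{P(h)}(u)=h_u$ for $u\in U$.*

Towers are a real version of the splitting fans of toric geometry [13]. The generic members of a tower class are combinatorially products of simplices; the Minkowski summands of such polytopes are studied in [14].

Attach two symbols $u^+$ and $u^-$ to each $u\in U$, and write $\bar\ell$ for the symbol $\ell$ with its sign reversed. Put
$$\Gamma_j=\{u^+:u\in U_j\}\cup\{v^-:v\in N_j\},$$
and consider the following system for a real function $m$ on the symbols:
$$m\ge1,\qquad m(\bar\ell)\ \ge\sum_{\ell'\in\Gamma_j\setminus\{\ell\}}m(\ell')\quad\text{for all }j\text{ and all }\ell\in\Gamma_j. \tag{2}$$
Start from $m\equiv1$ and repeatedly raise each value to the largest right-hand side imposed on it. This gives a non-decreasing sequence of integer-valued functions lying below every solution. Hence, if (2) is solvable, it has a least solution, which is integer-valued.

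**Definition 2.5.** If $\mathcal C$ is a tower class and (2) is solvable, the **index** of $\mathcal C$ is
$$M(\mathcal C)=\max_{u\in U}\big(m(u^+)+m(u^-)\big),$$
where $m$ is the least solution. For every other shape class, $M(\mathcal C)=\infty$.

The index does not depend on the tower used to describe $\mathcal C$ (Remark A.1).

## 3. Monotone estimators of location for set-valued data

### 3.1. The optimal breakdown point

**Theorem 3.1.** *Let $\mathcal C$ be a shape class in $\mathbb R^d$ with index $M$, and let $n\ge1$. The largest breakdown point of a monotone equivariant estimator $T:\mathcal C^n\to\mathcal C$ is*
$$\max_T\operatorname{fsbp}(T)=\begin{cases}\dfrac1n\Big\lceil\dfrac nM\Big\rceil&\text{if }M<\infty,\\[3mm] \dfrac1n&\text{if }M=\infty.\end{cases}$$
*If $M<\infty$, let $m$ be the least solution of (2) and $k=\lfloor(n-1)/M\rfloor$. The maximum is attained by $T(\mathbf K)=P(\hat h)$, where $\hat h_u$ is the following order statistic of $s_{K_1}(u),\dots,s_{K_n}(u)$:*

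- *the $(k\,m(u^+)+1)$-th largest value, if $m(u^+)\le m(u^-)$;*
- *the $(k\,m(u^-)+1)$-th smallest value, otherwise.*

Thus, resisting one outlier for one sample size already forces $\mathcal C$ to be a tower class. The optimal asymptotic breakdown point is always zero or the reciprocal of an integer. For intervals $M=2$, and for odd $n$ the estimator above is the $\delta_1$-median. The next result shows that the interval-valued setting is the only one in which this level of robustness is available.

**Corollary 3.2.** *Let $\mathcal C$ be a shape class in $\mathbb R^d$.*

*i) $M(\mathcal C)=2$ if and only if, in some linear coordinates, $\mathcal C$ is the class of all boxes $[a_1,b_1]\times\dots\times[a_d,b_d]$. On any other shape class, every monotone equivariant estimator has breakdown point at most $\lceil n/3\rceil/n$.*

*ii) For $d=2$, the index is finite if and only if $\mathcal C$ consists of all the nonempty sets $P(h)$, where $U$ is the set of outer edge normals of a fixed parallelogram, triangle or trapezoid. The index is 2 for a parallelogram and 3 otherwise.*

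**Remark 3.1.** If $d\ge2$ and $\mathbb B\in\mathcal C$, the proof gives the breakdown point $1/n$ even when the estimate is allowed to be any element of $\mathcal K_c(\mathbb R^d)$.

### 3.2. A representer theorem on the whole space

The Representer Theorem in [2] expresses M-estimates as weighted Aumann means whose weights depend on the data. For $d\ge2$, monotonicity forces the set of admissible weights to be fixed in advance. Let $\Delta_n=\{w\in[0,\infty)^n:\sum_iw_i=1\}$.

**Theorem 3.3.** *Let $d\ge2$. An estimator $T$ on $\mathcal K_c(\mathbb R^d)$ is monotone and equivariant if and only if there is a nonempty compact convex set $Q\subset\mathbb R^d\times\Delta_n$, necessarily unique, such that*
$$T(\mathbf K)=\bigcup_{(z,w)\in Q}\Big(z+\sum_{i=1}^nw_iK_i\Big). \tag{3}$$
*Every such estimator has breakdown point $1/n$. The sample Aumann mean $\frac1n\sum_iK_i$ is the only one that is symmetric in the observations, maps samples of singletons to singletons and maps $(\{0\},\dots,\{0\})$ to $\{0\}$.*

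Therefore, whatever the metric and the loss function, an equivariant M-estimator on $\mathcal K_c(\mathbb R^d)$, $d\ge2$, cannot be both monotone and resistant to one outlier.

**Remark 3.2.** Theorem 3.3 also applies to fuzzy data with compact convex levels in $\mathbb R^d$, $d\ge2$. Restricting a monotone equivariant estimator to crisp samples and taking one level of the estimate yields a mapping of the form (3). Each level can thus be made unbounded by one outlier.

### 3.3. Robust estimators that are close to monotone

By Proposition 2.1, an equivariant estimator on $\mathcal K_c(\mathbb R^d)$ is monotone exactly when $\operatorname{Lip}(T)=1$, and $\operatorname{Lip}(T)-1$ controls its departure from monotonicity. The size of the unavoidable excess can be determined up to absolute constants.

Fix $1\le k<n/2$. Let $\rho_i$ be the $(n-k)$-th smallest of the $n$ distances $d_H(K_i,K_j)$, $j=1,\dots,n$, and let $R$ be the $(n-k)$-th smallest of $\rho_1,\dots,\rho_n$. If $R>0$, define
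$$T_k(\mathbf K)=\frac{\sum_i\psi_iK_i}{\sum_i\psi_i},\qquad \psi_i=\min\big\{1,\max\{0,\,2-\rho_i/R\}\big\}.$$
If $R=0$, then $n-k$ observations coincide, and $T_k(\mathbf K)$ is their common value.

**Theorem 3.4.** *Let $d\ge2$ and $1\le k<n/2$. Every equivariant estimator $T$ on $\mathcal K_c(\mathbb R^d)$ that resists $k$ outliers satisfies*
$$\operatorname{Lip}(T)\ge1+\frac{k}{3n}.$$
*The estimator $T_k$ is equivariant, resists $k$ outliers and satisfies*
$$\operatorname{Lip}(T_k)\le1+\frac{24k}{n-k}\le 1+\frac{48k}{n}.$$

**Remark 3.3.** Both assumptions of Theorem 3.1 are needed. Without monotonicity, $T_k$ resists any prescribed minority of outliers on every shape class. If equivariance is required only for singletons $L$, the breakdown point $\lceil n/2\rceil/n$ is attained on $\mathcal K_c(\mathbb R^d)$ by a monotone estimator, namely the product of the $\delta_1$-medians of the coordinate projections.

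## 4. Illustrative examples

### 4.1. Data subject to a mass balance

Consider again the flows in Example 1.1. If only lower bounds are reported, the data are homothetic triangles and $M=3$. If one of the flows also has an upper bound, the data are trapezoids and $M$ is still 3. With upper bounds for two or three flows, the data are pentagons or hexagons, and $M=\infty$ by Corollary 3.2.

For $d+1$ flows with lower bounds only, there is a single block and $N_1=\emptyset$. The least solution of (2) is $m(u^+)=1$, $m(u^-)=d$, so $M=d+1$.

### 4.2. Combinatorial cubes

The index depends on more than the combinatorial type of the data. In the next two towers, $e_1,\dots,e_d$ is the canonical basis and vectors are understood to be normalized.

First, let $v_j=e_1+\dots+e_{j-1}-e_j$, $U_j=\{e_j,v_j\}$ and $N_j=\{e_1,\dots,e_{j-1}\}$ for $j=1,\dots,d$. System (2) gives $m(e_j^-)\ge1+\sum_{i<j}m(e_i^-)$, so $m(e_d^-)\ge2^{d-1}$. On the other hand,
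$$m(e_j^-)=2^{j-1},\qquad m(e_j^+)=2^{d-1}+1-2^{j-1},\qquad m(v_j^+)=1,\qquad m(v_j^-)=2^{d-1}$$
is a solution. Hence $M=2^{d-1}+1$, and the optimal asymptotic breakdown point is positive but exponentially small in $d$.

Second, in $\mathbb R^3$ let $U_1=\{e_1,-e_1\}$, $U_2=\{e_2,-e_1-e_2\}$ and $U_3=\{e_3,e_1+e_2-e_3\}$, with $N_2=\{-e_1\}$ and $N_3=\{e_1,e_2\}$. A solution of (2) would satisfy
$$m(e_1^+)>m(e_2^-)>m((-e_1)^-)\ge m(e_1^+),$$
so $M=\infty$.

**Table 1.** Optimal asymptotic breakdown point of monotone equivariant estimators with values in the class of the data ($d\ge2$)

| Shape class | Optimal value |
|---|---|
| Boxes with fixed edge directions | $1/2$ |
| Planar trapezoids with fixed edge normals, other than parallelograms | $1/3$ |
| Positive homothets of a simplex in $\mathbb R^d$ | $1/(d+1)$ |
| First tower of Section 4.2 | $1/(2^{d-1}+1)$ |
| Planar polygons with five or more fixed edge normals | $0$ |
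| Balls, zonoids, or all compact convex sets | $0$ |

## 5. Concluding remarks

For intervals, the Aumann mean can be replaced by a highly robust estimator without losing monotonicity or equivariance. Among shape classes, boxes are the only ones for which this holds with asymptotic breakdown point $1/2$. Tower classes of finite index admit a lower, exactly computable level of robustness. For all the remaining classes, a robust procedure with values in the class has to give up one of the two properties.

The results concern finite samples and worst-case contamination. The efficiency of the proposed estimators has not been analyzed, and the best constants in Theorem 3.4 remain to be found.

## Appendix A: Proofs

Throughout, $B$ is a member of $\mathcal C$ with the origin in its interior. The indicator vector of $J\subset\{1,\dots,n\}$ is $\mathbf 1_J$, and $\mathbf 1=(1,\dots,1)$. The set of nonnegative linear combinations of a set $A$ is $\operatorname{pos}A$.

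### Proof of Proposition 2.1

*i)* Let $\gamma_1\mathbb B\subset B\subset\gamma_2\mathbb B$ with $\gamma_1>0$, and put $t=D(\mathbf K,\mathbf K')$. Then $K_i\subset K_i'+(t/\gamma_1)B$ for all $i$, whence $T(\mathbf K)\subset T(\mathbf K')+(t/\gamma_1)B$. By symmetry, $\operatorname{Lip}(T)\le\gamma_2/\gamma_1$. If $\mathbb B\in\mathcal C$, take $B=\mathbb B$. Equivariance always gives $\operatorname{Lip}(T)\ge1$.

*ii)* Making the same replacements in two samples $\mathbf K$ and $\mathbf L$ does not increase their distance. The corresponding displacements of the estimate thus differ by at most $2\operatorname{Lip}(T)D(\mathbf K,\mathbf L)$.

*iii)* Put $t=D(\mathbf K,\mathbf K')/2$. Since $0\le s_{K_i'}-s_{K_i}\le2t$ on $\mathbb S$, we have $d_H(K_i+t\mathbb B,K_i')\le t$. Hence $s_{T(\mathbf K)}+t\le s_{T(\mathbf K')}+(1+\eta)t$ on $\mathbb S$. ∎

### Proof of Proposition 2.2

Call $\sigma\subset U$ a *frame* if it omits exactly one vector of each block. By (1) and induction on $j$, a frame spans every block. It has $d$ elements, so it is a basis.

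Let $\omega_j(h)\ge0$ for all $j$, and let $z$ solve $\langle u,z\rangle=h_u$ for $u\in\sigma$. The slacks $g_u=h_u-\langle u,z\rangle$ satisfy
$$\sum_{u\in U_j}\alpha_ug_u=\omega_j(h)+\sum_{v\in N_j}\beta_{jv}g_v .$$
At most one term on the left is nonzero. By induction on $j$,
$$g\ge0\ \text{ on }U,\qquad g=0\ \text{ on }\sigma. \tag{A.1}$$
Hence $z\in P(h)$, and
$$\sup_{x\in P(h)}\Big\langle\sum_{u\in\sigma}t_uu,\;x\Big\rangle=\sum_{u\in\sigma}t_uh_u\qquad\text{whenever all }t_u\ge0. \tag{A.2}$$

Every vector lies in $\operatorname{pos}\sigma$ for some frame $\sigma$. Indeed, write it as $\sum_{u\in U}t_uu$. For $j=r,\dots,1$ in turn, add a multiple of the $j$-th relation so that $\min_{u\in U_j}t_u/\alpha_u=0$. This does not alter the blocks already treated.

By (A.2), $P(h)$ is then compact and its support function is linear in $h$. Each $u$ belongs to a frame, so $s_{P(h)}(u)=h_u$. It follows that the class is closed, and stable under sums and nonnegative multiples. The choice $h_u=\langle u,x\rangle$ gives $\{x\}$. Finally, choosing $h$ positive and large enough, block after block, gives $\omega_j(h)>0$ for all $j$ and $0\in\operatorname{int}P(h)$. ∎

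### A localization lemma

Let $V=\{s_K-s_L:K,L\in\mathcal C\}$, a linear space of continuous functions on $\mathbb S$ with the pointwise order. It contains the linear functions and the strictly positive function $s_B$. Let $U(\mathcal C)$ be the set of those $u\in\mathbb S$ for which the evaluation $\delta_u$ spans an extreme ray of the cone of positive linear functionals on $V$. This is the Choquet boundary of $V$. Part i) of the next lemma and the envelope argument in part ii) are classical tools of Choquet theory [15].

Let $T$ be monotone and equivariant. Given $\mathbf f=(f_1,\dots,f_n)\in V^n$, write $f_i=s_{K_i}-s_L$ with $K_i\in\mathcal C$ and a common $L\in\mathcal C$, and put
$$\widetilde T(\mathbf f)=s_{T(\mathbf K)}-s_L .$$
By equivariance, this does not depend on $L$. The mapping $\widetilde T$ is order preserving, and $\widetilde T(f_1+g,\dots,f_n+g)=\widetilde T(\mathbf f)+g$ for all $g\in V$.

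**Lemma A.1.**

*i) If $f\in V$ is nonnegative on $U(\mathcal C)$, then it is nonnegative on $\mathbb S$.*

*ii) For each $u\in U(\mathcal C)$ there is a function $\varphi_u:\mathbb R^n\to\mathbb R$ such that*
$$\widetilde T(\mathbf f)(u)=\varphi_u\big(f_1(u),\dots,f_n(u)\big)\qquad\text{for all }\mathbf f\in V^n .$$
*It is non-decreasing and satisfies $\varphi_u(x+t\mathbf 1)=\varphi_u(x)+t$, so it is 1-Lipschitz for the maximum norm.*

*iii) If $\mathbb B\in\mathcal C$, then $U(\mathcal C)=\mathbb S$.*

*Proof.* i) The positive functionals $\lambda$ with $\lambda(s_B)=1$ form a weak\* compact convex base $Z$ of the cone of positive functionals. If $t=\max_{\mathbb S}f/s_B$, then $f\le ts_B$, so $\lambda(f)\le t$ for all $\lambda\in Z$. By separation, $Z$ is the closed convex hull of the compact set $\{\delta_u/s_B(u):u\in\mathbb S\}$. By Milman's theorem, the extreme points of $Z$ belong to this set, so they are the functionals $\delta_u/s_B(u)$ with $u\in U(\mathcal C)$. The Krein–Milman theorem gives the assertion.

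ii) Define
$$p(\mathbf f)=\inf\{g(u):g\in V,\ g\ge f_i\text{ for all }i\}.$$
This is a finite sublinear functional on $V^n$. Given $\mathbf f$, the Hahn–Banach theorem provides linear functionals $\lambda_i$ on $V$ with $\sum_i\lambda_i(f_i')\le p(\mathbf f')$ for all $\mathbf f'$, and equality at $\mathbf f$.

Each $\lambda_i$ is positive, because $p\le0$ on tuples of nonpositive functions. Also $\sum_i\lambda_i=\delta_u$, because $p(g,\dots,g)=g(u)$. By extremality, $\lambda_i=w_i\delta_u$ for some $w\in\Delta_n$. Therefore $p(\mathbf f)\le\max_if_i(u)$.

Now let $\mathbf f,\mathbf f'\in V^n$. If $g\ge f_i-f_i'$ for all $i$, then $\widetilde T(\mathbf f)\le\widetilde T(\mathbf f')+g$. Taking the infimum over $g$,
$$\widetilde T(\mathbf f)(u)-\widetilde T(\mathbf f')(u)\le\max_i\big(f_i(u)-f_i'(u)\big).$$
All the assertions in ii) follow from this inequality.

iii) Let $\delta_u=\lambda+\lambda'$ with $\lambda,\lambda'$ positive. The function $g=1-\langle u,\cdot\rangle$ belongs to $V$, is nonnegative and vanishes only at $u$. Hence $\lambda(g)=0$. If $f\in V$ and $f(u)=0$, then for every $\varepsilon>0$ there is $N$ with $|f|\le\varepsilon+Ng$. So $\lambda(f)=0$, and $\lambda$ is a multiple of $\delta_u$. ∎

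**Remark A.1.** For a tower class, (A.2) identifies $V$ with $\mathbb R^U$ ordered coordinatewise. Evaluations at different unit vectors are never positively proportional, since $V$ contains the linear functions. Hence $U=U(\mathcal C)$. The forms $\omega_j$ are linearly independent, so they define the facets of the cone $\{s_K|_U:K\in\mathcal C\}$. The sets $\Gamma_j$, and with them the index, are thus determined by $\mathcal C$.

### Proof of Theorem 3.1

For the upper bound, let $T$ be monotone and equivariant, and suppose that it resists $k\ge1$ outliers. Steps 1–5 will show that $\mathcal C$ is a tower class with $kM\le n-1$. Step 6 will deal with attainment.

Averaging $T$ over the permutations of its arguments preserves all these assumptions, so $T$ can be taken to be symmetric. Write $U=U(\mathcal C)$. For $u\in U$, let $a(u^\pm)$ be the largest $j$ such that $\varphi_u(\pm t\mathbf 1_J)$ stays bounded as $t\to\infty$ when $|J|=j$. By monotonicity, it then stays bounded for all smaller sets $J$.

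Replacing $k$ members of the sample $(\{0\},\dots,\{0\})$ by $\{\pm tu\}$ shows that $a(u^\pm)\ge k$. Moreover, $\varphi_u(t\mathbf 1_J)-\varphi_u(-t\mathbf 1_{J^c})=t$ for every $J$. Hence
$$a(u^\pm)\ge k,\qquad a(u^+)+a(u^-)\le n-1. \tag{A.3}$$

**Step 1. A counting inequality.** Let $c:U\to\mathbb R$ have a finite support with at least two elements. Put
$$S_+(c)=\{u:c_u>0\},\qquad S_-(c)=\{u:c_u<0\},$$
$$\Gamma(c)=\{u^+:u\in S_+(c)\}\cup\{u^-:u\in S_-(c)\}.$$
Say that $c$ is *preserved* if $\sum_uc_u\varphi_u(x_u)\ge0$ for all vectors $x_u\in\mathbb R^n$ with $\sum_uc_ux_u=0$. We claim that in this case
$$a(\bar\ell)\ \ge\sum_{\ell'\in\Gamma(c)\setminus\{\ell\}}a(\ell')\qquad\text{for all }\ell\in\Gamma(c). \tag{A.4}$$

Let $u$ be the vector underlying $\ell$. For each other vector $v$ of the support, with symbol $\ell_v\in\Gamma(c)$, choose a set $J_v$ of size $a(\ell_v)$. Do this so that the union $J$ of these sets has size $\min\{n,\sum_va(\ell_v)\}$. Put
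$$x_v=\frac t{c_v}\mathbf 1_{J_v},\qquad x_u=-\frac t{c_u}\sum_v\mathbf 1_{J_v}.$$
The numbers $\varphi_v(x_v)$ stay bounded as $t\to\infty$. Since $c$ is preserved, $c_u\varphi_u(x_u)$ is bounded below. The function $y\mapsto c_u\varphi_u(y/c_u)$ is non-decreasing for either sign of $c_u$, so
$$c_u\varphi_u(x_u)\le c_u\varphi_u(-t\mathbf 1_J/c_u)\le c_u\varphi_u(0).$$
The middle term is therefore bounded, which means that $|J|\le a(\bar\ell)$. As $a(\bar\ell)<n$, this proves (A.4).

**Step 2. The set $U$ is finite.** Suppose that $v\in U$ can be written as $v=\sum_{u\in A}\gamma_uu$, where $A\subset U$ is linearly independent, $|A|\ge2$ and all $\gamma_u>0$. Let $c$ equal $\gamma_u$ on $A$, $-1$ at $v$ and zero elsewhere.

This $c$ is preserved. Indeed, given vectors with $x_v=\sum_{u\in A}\gamma_ux_u$, choose points $p_i$ with $\langle u,p_i\rangle=(x_u)_i$ for $u\in A$. Then $\langle v,p_i\rangle=(x_v)_i$, and the required inequality is the sublinearity of the support function of $T(\{p_1\},\dots,\{p_n\})$. By (A.4) with $\ell=v^-$,
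$$a(v^+)>a(u^+)\qquad\text{for all }u\in A. \tag{A.5}$$

By Lemma A.1 i), no nonzero linear function is nonnegative on $U$. Hence $\operatorname{pos}U=\mathbb R^d$, and $\operatorname{pos}U_0=\mathbb R^d$ for some finite $U_0\subset U$. By Carathéodory's theorem, each element of $U$ is a strictly positive combination of a linearly independent subset of $U_0$.

Suppose that two different vectors $u,v\in U$ use the same subset $A_0$. Let $\gamma>0$ be the largest number with $v-\gamma u\in\operatorname{pos}A_0$. Then $v-\gamma u$ is a strictly positive combination of a nonempty proper subset $A_1$ of $A_0$, and $u\notin\operatorname{span}A_1$. Applying (A.5) to $A=A_1\cup\{u\}$ gives $a(v^+)>a(u^+)$. By symmetry $a(u^+)>a(v^+)$, a contradiction. Since $U_0$ has finitely many subsets, $U$ is finite.

Nothing so far has used that the values of $T$ belong to $\mathcal C$. Together with Lemma A.1 iii), this proves Remark 3.1.

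**Step 3. The support values on $U$ are free coordinates.** The restriction mapping $V\to\mathbb R^U$ is injective by Lemma A.1 i). Suppose that it is not surjective, and choose $c\ne0$ of minimal support with $\sum_uc_uf(u)=0$ for all $f\in V$. Testing with $s_B$ shows that $c$ takes both signs. Testing with linear functions then shows that its support has at least three elements.

By minimality, the restrictions of $V$ to this support fill the hyperplane orthogonal to $c$. Since $\widetilde T$ takes values in $V$, both $c$ and $-c$ are preserved. For different $\ell,\ell'\in\Gamma(c)$, inequality (A.4) gives $a(\bar\ell)>a(\ell')$ when applied to $c$, and $a(\ell')>a(\bar\ell)$ when applied to $-c$. This is impossible.

We can thus identify $V$ with $\mathbb R^U$, and $\mathcal C$ with a convex cone $C\subset\mathbb R^U$. This cone has interior points because $C-C=\mathbb R^U$. It is closed because $\mathcal C$ is closed and all norms on $V$ are equivalent. By Lemma A.1 i), applied to $s_K-\langle x,\cdot\rangle$, the set $K$ corresponding to $h\in C$ is the polytope $\{x:\langle u,x\rangle\le h_u,\ u\in U\}$.

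Fix $P\in\mathcal C$ corresponding to an interior point of $C$. For every $K\in\mathcal C$ there are $\varepsilon>0$ and $K'\in\mathcal C$ with $P=\varepsilon K+K'$. Taking $K=B$ shows that $P$ has interior points. As $s_K$ and $s_{K'}$ are sublinear, $s_K$ is linear on each normal cone of $P$. The same then holds for the homogeneous extension of each element of $V$.

For a vertex $z$ of $P$, call $\sigma=\{u\in U:\langle u,z\rangle=s_P(u)\}$ its *vertex set*. The normal cone at $z$ is $\operatorname{pos}\sigma$, so $\sigma$ spans $\mathbb R^d$. Elements of $V$ take arbitrary values on $\sigma$ and are linear on $\operatorname{pos}\sigma$, so $\sigma$ is a basis. The following facts result.

- **(V1)** Each $u\in U$ belongs to some vertex set and is omitted by another one. To see this, maximize and minimize $\langle u,\cdot\rangle$ over $P$.
- **(V2)** If $u$ belongs to a vertex set $\sigma$, some vertex set contains $\sigma\setminus\{u\}$ and omits $u$. It corresponds to the other end of the edge determined by $\sigma\setminus\{u\}$.

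Let $C^*=\{c\in\mathbb R^U:\langle c,h\rangle\ge0\text{ for all }h\in C\}$. This cone has the compact base $\{c\in C^*:\langle c,s_P\rangle=1\}$, so it contains no line and is generated by its extreme rays. By the bipolar theorem, $C^{**}=C$. Call $c\in\mathbb R^U$ a *relation* if $\sum_uc_uu=0$. Every element of $C^*$ is a relation, because $\mathcal C$ contains all singletons. Conversely:

- **(V3)** If $c$ is a relation and $S_-(c)$ is contained in a vertex set, then $c\in C^*$.

Indeed, for $K\in\mathcal C$,
$$\sum_{u\in S_+(c)}c_us_K(u)\ \ge\ s_K\Big(\sum_{u\in S_+(c)}c_uu\Big)=s_K\Big(\sum_{v\in S_-(c)}|c_v|v\Big)=\sum_{v\in S_-(c)}|c_v|s_K(v).$$
In particular, every nonzero $c\in C^*$ has $|S_+(c)|\ge2$. Otherwise (V1) and (V3) would give $-c\in C^*$.

**Step 4. Extreme relations are preserved.** Call $c$ *extreme* if it spans an extreme ray of $C^*$.

First let $c$ be an exposed point of the base of $C^*$. There is $h\in\mathbb R^U$ with $\langle c,h\rangle=0$ and $\langle c',h\rangle>0$ at every other point $c'$ of the base. If $\langle c,f\rangle>0$, compactness shows that $\langle c',f+th\rangle\ge0$ on the whole base for large $t$, that is, $f+th\in C$. Since $T$ takes values in $\mathcal C$, we obtain for large $t$
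$$\langle c,f_i\rangle>0\ \text{ for all }i\quad\Longrightarrow\quad\langle c,\widetilde T(\mathbf f)\rangle=\langle c,\widetilde T(f_1+th,\dots,f_n+th)\rangle\ge0 .$$

By Straszewicz's theorem [10], every extreme point of a finite-dimensional compact convex set is a limit of exposed points. So, for every extreme $c$, the conditions $\langle c,f_i\rangle>0$ imply $\langle c,\widetilde T(\mathbf f)\rangle\ge0$. By the continuity of the $\varphi_u$, the conditions $\langle c,f_i\rangle\ge0$ suffice. Thus every extreme $c$ is preserved and satisfies (A.4). This has two consequences.

- **(E1)** If $c$ is extreme, $v\in S_-(c)$ and $u\in S_+(c)$, then $a(v^+)>a(u^+)$.
- **(E2)** There are no extreme $c,c'$ with $S_+(c)\subset S_-(c')$.

The first follows from (A.4) with $\ell=v^-$ and from $|S_+(c)|\ge2$. For the second, take different $u,v\in S_+(c)$. Inequality (A.4) would give $a(v^-)\ge a(u^+)$ for $c$, and $a(u^+)>a(v^-)$ for $c'$.

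**Step 5. Construction of the tower.** Suppose that extreme relations $c^1,\dots,c^j$ ($j\ge0$) have been found such that

- the sets $U_i=S_+(c^i)$ are pairwise disjoint;
- $S_-(c^i)\subset U_1\cup\dots\cup U_{i-1}$;
- every vertex set omits exactly one element of each $U_i$.

Let $W=U_1\cup\dots\cup U_j$. Suppose that a vertex set $\sigma$ omits $v\in U_i$ and contains $u\in U_i$. The vertex set given by (V2) omits $u$, so it contains $v$ and equals $(\sigma\setminus\{u\})\cup\{v\}$. Consequently:

$(*)$ the elements of $U_1,\dots,U_j$ omitted by a vertex set can be changed at will, without changing that vertex set outside $W$.

Assume that $W\ne U$, and choose $u\in U\setminus W$ with $a(u^+)$ maximal. Since $-u\in\operatorname{pos}U$, there is a nonnegative relation that is positive at $u$. It belongs to $C^*$ by (V3), so some extreme $c$ has $u\in S_+(c)$. By (E1) and the choice of $u$, we have $S_-(c)\subset W$. By (E2), $S_-(c)$ contains none of the sets $U_i$.

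Let $\sigma$ be any vertex set containing $S_-(c)$. For $v\notin\sigma$, let $c^{\sigma,v}$ be the relation supported in $\sigma\cup\{v\}$ with coefficient 1 at $v$. These relations are linearly independent and belong to $C^*$ by (V3). Since $\sigma$ is a basis,
$$c=\sum_{v\notin\sigma}c_v\,c^{\sigma,v},$$
and the coefficients are nonnegative. By extremality, exactly one of them is nonzero. Thus $\sigma$ omits exactly one element of $S_+(c)$.

If there were $v\in S_+(c)\cap W$, then (V1) and $(*)$ would give a vertex set containing $S_-(c)$ and omitting both $u$ and $v$. Hence $S_+(c)\cap W=\emptyset$. By $(*)$, every vertex set agrees outside $W$ with one containing $S_-(c)$. Therefore every vertex set omits exactly one element of $S_+(c)$, and the construction continues with $c^{j+1}=c$.

It ends with a partition $U=U_1\cup\dots\cup U_r$. Vertex sets have $d$ elements, so $|U|=d+r$. We have obtained a tower with $N_j=S_-(c^j)$ and $\omega_j(h)=\langle c^j,h\rangle$, and all the $\omega_j$ are nonnegative on $C$.

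Conversely, let $\omega_j(h)\ge0$ for all $j$, and let $c$ be any extreme relation. By (E2), $S_-(c)$ is contained in a frame $\sigma$. With the slacks $g$ of (A.1), we get $\langle c,h\rangle=\langle c,g\rangle\ge0$. Hence $h\in C$, and $\mathcal C$ is the whole tower class.

By (A.3) and (A.4), the function $a/k$ solves (2). Thus $km\le a$ for the least solution $m$, and (A.3) yields $kM\le n-1$. Since $\lfloor(n-1)/M\rfloor+1=\lceil n/M\rceil$, the upper bounds follow.

**Step 6. Attainment.** If $M=\infty$, the Aumann mean attains $1/n$. Let $M<\infty$ and $k=\lfloor(n-1)/M\rfloor$. The following argument uses the consistency condition for quota rules in voting theory [16], together with a choice of signs reminiscent of the solution of 2-satisfiability in [17].

For each $u\in U$, put $u^+$ in a set $H$ if $m(u^+)\le m(u^-)$, and put $u^-$ in $H$ otherwise. Each $\Gamma_j$ has at most one element outside $H$. Indeed, two such elements $\ell,\ell'$ would satisfy
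$$m(\ell)\ge m(\bar\ell)\ge m(\ell')\ge m(\bar\ell')\ge m(\ell).$$
Equality throughout forces $|\Gamma_j|=2$, so both symbols have a positive sign. But then $m(\ell)=m(\bar\ell)$ places $\ell$ in $H$.

For $\ell\in H$, define $q(\ell)=k\,m(\ell)$ and $q(\bar\ell)=n-1-k\,m(\ell)$. Since $kM\le n-1$, all the values of $q$ are at least $k$. Furthermore,
$$\sum_{\ell\in\Gamma_j}q(\ell)\le n-1. \tag{A.6}$$
If some $\ell\in\Gamma_j$ lies outside $H$, then $q(\ell)=n-1-k\,m(\bar\ell)$, and the other terms add up to at most $k\,m(\bar\ell)$ by (2). If $\Gamma_j\subset H$, the sum is at most $k(m(\ell)+m(\bar\ell))\le kM$ for any $\ell\in\Gamma_j$.

The statistic $\hat h_u$ is the $(q(u^+)+1)$-th largest, and the $(q(u^-)+1)$-th smallest, of the values $s_{K_i}(u)$. So at most $q(u^+)$ of these values exceed it, and at most $q(u^-)$ fall below it. By (A.6), for each $j$ there is an index $i$ such that
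$$s_{K_i}(u)\le\hat h_u\ \text{ for all }u\in U_j,\qquad s_{K_i}(v)\ge\hat h_v\ \text{ for all }v\in N_j .$$
Hence $\omega_j(\hat h)\ge\omega_j(s_{K_i}|_U)\ge0$, and $P(\hat h)\in\mathcal C$.

Monotonicity and equivariance follow from those of order statistics and from Proposition 2.2. Finally, $q\ge k$ ensures that, after $k$ replacements, each $\hat h_u$ remains within the range of the original values. By Proposition 2.2 the estimate stays bounded, so the estimator resists $k$ outliers. ∎

### Proof of Corollary 3.2

*i)* The index is always at least 2, and it equals 2 exactly when $m\equiv1$ solves (2). This happens if and only if $|\Gamma_j|=2$ for all $j$, that is, $N_j=\emptyset$ and $U_j=\{u_j,-u_j\}$. Then $r=d$, the vectors $u_j$ form a basis, and $\mathcal C$ is the class of boxes in the coordinates $\langle u_j,\cdot\rangle$. The last assertion follows from Theorem 3.1.

*ii)* In the plane, $\sum_j(|U_j|-1)=2$. One possibility is a single block of three vectors. This gives the normals of a triangle, and $M=3$ as in Section 4.1.

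Otherwise $U_1=\{v,-v\}$ and $U_2=\{u_1,u_2\}$, and we can assume that $N_2=\emptyset$ or $N_2=\{v\}$. The first case gives a parallelogram. The second gives a trapezoid, and the least solution of (2) equals 2 at $v^+,(-v)^-,u_1^-,u_2^-$ and 1 at the other symbols, so $M=3$.

The normals of every triangle, parallelogram and trapezoid arise in this way. In all these cases $|N_j|\le1$, so the support values of any compact convex set satisfy $\omega_j\ge0$ by sublinearity. The tower class therefore contains every nonempty $P(h)$. ∎

### Proof of Theorem 3.3

The right-hand side of (3) is compact. It is convex because $Q$ and the $K_i$ are convex and the weights are nonnegative. Its support function is
$$v\longmapsto s_Q\big(v,s_{K_1}(v),\dots,s_{K_n}(v)\big). \tag{A.7}$$
Hence (3) defines a monotone equivariant estimator.

Conversely, let $T$ be monotone and equivariant. By Lemma A.1, $\varphi_u$ is defined for all $u\in\mathbb S$. For $v\ne0$ and $x\in\mathbb R^n$, put $F(v,x)=|v|\,\varphi_{v/|v|}(x/|v|)$. Then
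$$s_{T(\mathbf K)}(v)=F\big(v,s_{K_1}(v),\dots,s_{K_n}(v)\big).$$
The function $F$ is positively homogeneous. In the variable $x$ it is non-decreasing and 1-Lipschitz, and $F(v,x+t\mathbf 1)=F(v,x)+t$.

Let $v,v'$ be linearly independent and $x,x'\in\mathbb R^n$. Choose points $p_i$ with $\langle v,p_i\rangle=x_i$ and $\langle v',p_i\rangle=x_i'$. The sublinearity of the support function of $T(\{p_1\},\dots,\{p_n\})$ gives
$$F(v+v',x+x')\le F(v,x)+F(v',x'). \tag{A.8}$$

As $F(\cdot,0)$ is the support function of $T(\{0\},\dots,\{0\})$, there is $\gamma$ with $F(v,0)\le\gamma|v|$ for all $v\neq0$. Applying (A.8) to $(v,x)$ and $(v'-v,0)$, and then exchanging $v$ and $v'$, we get
$$|F(v,x)-F(v',x)|\le\gamma|v-v'|$$
for independent $v,v'$. Since $d\ge2$, the same holds for all nonzero $v,v'$: pass through a vector close to $v$ and independent of each of them.

Thus $F$ extends to a Lipschitz function on $\mathbb R^d\times\mathbb R^n$. Independent pairs are dense, so (A.8) holds everywhere and $F$ is sublinear. Hence $F=s_Q$ for a nonempty compact convex set $Q\subset\mathbb R^d\times\mathbb R^n$. From $F(0,-\mathbf 1_{\{i\}})\le0$ and $F(0,\pm\mathbf 1)=\pm1$ we get $Q\subset\mathbb R^d\times\Delta_n$. Comparison with (A.7) proves (3). The values of $T$ on samples of singletons determine $s_Q$ on a dense set, so $Q$ is unique.

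Take $(z,w)\in Q$ and $i$ with $w_i>0$. Sending $K_i$ to infinity makes (3) unbounded, so $\operatorname{fsbp}(T)=1/n$.

Finally, different points of $Q$ define different affine mappings $(p_i)\mapsto z+\sum_iw_ip_i$. If $T$ maps samples of singletons to singletons, $Q$ is therefore a single point $(z,w)$. Symmetry gives $w_i=1/n$, and the last condition gives $z=0$. ∎

### Proof of Theorem 3.4

*Lower bound.* Assume that $\operatorname{Lip}(T)=1+\eta<\infty$. Write $T(\mathbf p)$ for the estimate at the sample of singletons $\{p_1\},\dots,\{p_n\}$.

Let $u\in\mathbb S$ and suppose that $\langle u,p_i\rangle=\langle u,p_i'\rangle$ for all $i$. The convex hull $G$ of the vectors $p_i-p_i'$ satisfies $s_G(u)=0$ and $\{p_i\}\subset p_i'+G$. Its diameter is at most $2\max_i|p_i-p_i'|$. By Proposition 2.1 iii) and equivariance,
$$s_{T(\mathbf p)}(u)\le s_{T(\mathbf p')}(u)+\eta\max_i|p_i-p_i'|. \tag{A.9}$$

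Fix $t>0$. Let $\mathbf p^{J,u}$ be the sample equal to $tu$ at the positions in $J$ and to $0$ elsewhere, and put
$$A(J)=\sup_{u\in\mathbb S}s_{T(\mathbf p^{J,u})}(u).$$
We claim that, for disjoint $J_1$ and $J_2$,
$$A(J_1\cup J_2)\le A(J_1)+A(J_2)+3\eta t. \tag{A.10}$$

Given $u\in\mathbb S$, write $u=v_1+v_2$ with unit vectors $v_1,v_2$ at an angle of $2\pi/3$. Let $y_1,y_2$ be the basis dual to $v_1,v_2$ in their plane. For $j=1,2$,
$$|y_j|=2/\sqrt3,\qquad |y_j-u|=|y_j-v_j|=1/\sqrt3 .$$
Let $\mathbf p$ equal $ty_1$ on $J_1$, $ty_2$ on $J_2$ and $0$ elsewhere. It has the same projections on $u$ as $\mathbf p^{J_1\cup J_2,u}$, and the same projections on $v_j$ as $\mathbf p^{J_j,v_j}$. By (A.9) and sublinearity,
$$s_{T(\mathbf p^{J_1\cup J_2,u})}(u)\le s_{T(\mathbf p)}(v_1)+s_{T(\mathbf p)}(v_2)+\frac{\eta t}{\sqrt3}\le A(J_1)+A(J_2)+\frac{5\eta t}{\sqrt3}.$$
This proves (A.10).

Since $T$ resists $k$ outliers, there is a constant $A_0$, independent of $t$, with $A(J)\le A_0$ whenever $|J|\le k$. Equivariance gives $A(\{1,\dots,n\})\ge t$. Split $\{1,\dots,n\}$ into $b=\lceil n/k\rceil$ sets of size at most $k$. By (A.10),
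$$t\le bA_0+3(b-1)\eta t .$$
Letting $t\to\infty$ and using $b-1<n/k$, we obtain $\eta\ge k/(3n)$.

*Upper bound.* Adding a common set does not change the distances between the observations, so $T_k$ is equivariant.

Any two groups of $n-k$ indices intersect, whence $d_H(K_i,K_j)\le\rho_i+\rho_j$. Observations with a positive weight have $\rho_j<2R$. Therefore
$$d_H\big(T_k(\mathbf K),K_i\big)\le\rho_i+2R\qquad\text{for all }i, \tag{A.11}$$
and this also holds when $R=0$.

Suppose that $n-k$ observations come from a fixed sample of diameter $\delta_0$. Then $\rho_i\le\delta_0$ for each of them, and $R\le\delta_0$. By (A.11), the estimate is within $3\delta_0$ of these observations, so $T_k$ resists $k$ outliers. Inequality (A.11) also gives the continuity of $T_k$ at samples with $R=0$, and continuity elsewhere is clear.

By continuity, it suffices to prove the Lipschitz bound for samples $\mathbf K,\mathbf K'$ such that the members of $\mathbf K$ are pairwise different. Let $\delta=D(\mathbf K,\mathbf K')$ and $f_i(t)=(1-t)s_{K_i}+ts_{K_i'}$ for $t\in[0,1]$. Let $\tau(t)$ be the support function of the corresponding estimate. Since $n-k\ge2$, the radius $R$ vanishes for at most finitely many $t$.

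Away from these values, $\rho_i$, $R$ and $\psi_i$ are locally Lipschitz in $t$. Consider an interior point at which they are all differentiable. There $|\rho_i'|\le2\delta$ and $|R'|\le2\delta$. If $\psi_i\in\{0,1\}$, then $\psi_i$ is at an extremum and $\psi_i'=0$. At most $k$ indices have $0<\psi_i<1$. For these, $\rho_i<2R$, so $|\psi_i'|\le6\delta/R$, and $\|f_i-\tau\|_\infty\le4R$ by (A.11). Since $\sum_i\psi_i\ge n-k$, the identity
$$\tau'=\frac{\sum_i\psi_if_i'+\sum_i\psi_i'\,(f_i-\tau)}{\sum_i\psi_i}$$
gives $\|\tau'\|_\infty\le\delta\,\big(1+24k/(n-k)\big)$. Integrating and using the continuity of $\tau$ completes the proof. ∎
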